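\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\fl}{\mathrm{floor}}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\gsum}{\mathrm{sum}}
\newcommand{\dm}{\Diamond}
\newcommand{\Estar}{E_\star}
\newcommand{\Ecirc}{E_\circ}
\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}
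\newcommand{\eps}{\varepsilon}

\title{The Boolean Power of ReLU Survives Periodic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a fixed Boolean $\relu\MPLang$ query, $\Estar>0$, cannot be defined with
\emph{any} collection of piecewise continuous activations that are, after subtracting a
linear function, periodic near $+\infty$ and near $-\infty$. This holds with arbitrary real
coefficients, on trees with one Boolean feature. It covers sine, Snake, floor and rounding,
freely combined with truncated ReLU and step functions. Barcel\'o et al.\ had shown the query
to be undefinable with eventually constant activations. The new obstruction is not a lack of
information: floor and truncated ReLU compute an injective function of the integer $\Estar$,
and can test whether it is zero, but cannot find its sign. We also show that the theorem fails
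if dense sets of jumps are allowed, if the periodicity is only asymptotic, or if global readout
is added.
\end{abstract}

\section{Introduction}
The language $\Sigma\MPLang$ describes what a graph neural network (GNN) can compute from
affine maps, sums over neighbours, and activations taken from a set $\Sigma$. It corresponds
to GNNs in which identity layers are available alongside $\Sigma$ \cite{GSV,Logical}.
Comparing an expression with zero gives a node classifier, and one would like to know how the
resulting Boolean queries depend on $\Sigma$.

ReLU is known to be able to do things that eventually constant activations cannot. Benedikt,
Lu and Tan \cite{BLT} showed this for GNNs without identity layers. Barcel\'o, Geerts,
Lanzinger, Pakhomenko and Van den Bussche showed it with identity layers, first for numerical
queries \cite{Logical} and then for Boolean ones \cite{Power}. Their Boolean witness is
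\begin{equation}\label{eq:Estar}
\Estar\ \coloneqq\ \dm\relu(2\dm P-\dm 1+1)-\dm 1+4,
\end{equation}
where $\dm$ sums over neighbours. Given an expression with eventually constant activations,
they find two graphs on which it takes the same value while $\Estar$ changes sign.

How far can ``eventually constant'' be relaxed? A natural next class consists of the
activations that eventually repeat. It contains the sine \cite{Siren}, the Snake function
$x+\sin^2x$ \cite{Snake}, and the rounding functions used in quantisation. For this class, two
graphs as above need not exist. Indeed, a fixed GNN with any non-polynomial analytic
activation, such as the sine, can separate all nodes that a given number of rounds of colour
refinement separates \cite{BKR}. The lower bound of Khalife and Tonelli-Cueto \cite{KT} for
sigmoid-like activations does not apply either, as it needs limits at infinity and a
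classification margin.

We show that the separation nevertheless persists. For $\Sigma=\{\fl,\trelu\}$ the picture is
\[
\Estar\neq0\ \text{ is definable,}\qquad\quad \Estar>0\ \text{ is not.}
\]
The negative statement holds for all piecewise continuous activations with
linear-plus-periodic tails of equal slope. No smoothness, analyticity or o-minimality is
assumed. In the presence of $\trelu$, equality of the two slopes is exactly the dividing line,
and Section~\ref{sec:limits} gives counterexamples to three further strengthenings.

The proof replaces indistinguishability by recurrence in compact groups. From \cite{Power} we
take the query and the plan of driving activations into their tails, one subexpression at a
time. Our last step perturbs an accepted instance while staying above a strict threshold; an
argument of this kind was used for mean aggregation by Sch\"onherr and Lutz \cite{SL}.

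\section{Preliminaries}
Graphs are finite, simple and undirected, and carry one Boolean feature $P:V\to\{0,1\}$. The
set of neighbours of $v$ is $N(v)$. For a function $g$ from $V$ to an abelian group, put
$(\dm g)(v)\coloneqq\sum_{w\in N(v)}g(w)$. Given a set $\Sigma$ of functions $\R\to\R$, the
expressions of $\Sigma\MPLang$ are
\[
e\ \Coloneqq\ 1\ \mid\ P\ \mid\ ae\ \mid\ e+e\ \mid\ \dm e\ \mid\ \sigma(e)
\qquad(a\in\R,\ \sigma\in\Sigma).
\]
On each graph an expression denotes a function $V\to\R$, with every operation other than $\dm$
acting pointwise. It \emph{defines} the Boolean query $e_\B$ that holds at $v$ when $e(v)>0$.
We write $\relu(x)=\max\{0,x\}$, $\trelu(x)=\min\{1,\relu(x)\}$ and $\fr(x)=x-\fl(x)$. The
circle group is $\T=\R/\Z$.

\begin{definition}[Eventually periodic functions]
A function $\sigma:\R\to\R$ is \emph{piecewise continuous} if, on every bounded interval, it is
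bounded and has finitely many discontinuities. It is \emph{eventually periodic} if there are
reals $c_-,c_+$ and $x_0\ge0$, and periodic functions $\pi_-,\pi_+$, such that
\[
\sigma(x)=c_-x+\pi_-(x)\quad(x\le-x_0),\qquad
\sigma(x)=c_+x+\pi_+(x)\quad(x\ge x_0).
\]
A piecewise continuous, eventually periodic function is \emph{balanced} if $c_-=c_+$.
\end{definition}

Thus the word ``balanced'' includes all three conditions. The periods need not be
commensurable. Sine, Snake, floor and rounding are balanced. So is every piecewise continuous
function that is constant near $+\infty$ and near $-\infty$, such as $\trelu$ or the unit step.
ReLU is eventually periodic but not balanced. If $\sigma$ is balanced with slope $c$, then
$\sigma(x)-cx$ is bounded, and $\pi_\pm$ have finitely many discontinuities per period.

\section{The main theorem}
We begin by showing how close balanced activations come to computing the integer $\Estar$.

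\begin{proposition}\label{prop:phase}
There is a $\{\fl,\trelu\}\MPLang$ expression $\Ecirc$ such that
$\Ecirc=\fr(\sqrt2\,\Estar)$ on all graphs. Hence $\Ecirc$ determines $\Estar$, and defines the
query $\Estar\ne0$.
\end{proposition}
\begin{proof}
For $n\in\Z$, the number $\trelu(\fr(\sqrt2\,n)+\trelu(n)-1)$ is $\fr(\sqrt2\,n)$ if $n\ge1$,
and $0$ otherwise. It is therefore congruent to $\sqrt2\,\relu(n)$ modulo $1$. With
$Z\coloneqq2\dm P-\dm1+1$, take
\[
\Ecirc\coloneqq\fr\Bigl(\dm\trelu\bigl(\fr(\sqrt2\,Z)+\trelu(Z)-1\bigr)+\sqrt2\,(4-\dm1)\Bigr).
\]
The map $n\mapsto\fr(\sqrt2\,n)$ is injective on $\Z$ and vanishes only at $0$.
\end{proof}

The sign of $\Estar$, however, cannot be extracted.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Sigma$ be any collection of balanced functions. Then no $\Sigma\MPLang$ expression defines
$(\Estar)_\B$. More precisely, for every such expression $f$ and every $C$, there is a tree at
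whose root $|\Estar|>C$ and $f_\B\ne(\Estar)_\B$.
\end{theorem}

\begin{corollary}
Let $\Sigma$ be a collection of piecewise continuous, eventually periodic functions that
contains $\trelu$. The following are equivalent.
\begin{enumerate}
\item $\Sigma\MPLang$ defines $e_\B$ for every $\relu\MPLang$ expression $e$ with rational
coefficients.
\item $\Sigma\MPLang$ defines $(\Estar)_\B$.
\item Some $\sigma\in\Sigma$ has $c_-\ne c_+$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{thm:main}. Assume (3), and put
$\tau(x)\coloneqq(\sigma(x)-c_-x)/(c_+-c_-)$. Then $|\tau|\le C$ on $(-\infty,0]$ for some
$C>0$, and $\tau(x)=x+\pi(x)$ for $x\ge x_0$, with $\pi$ periodic. Let $K>0$ be a period of
$\pi$ with $K\ge x_0$ and $K+\pi(0)\ge C$. The function
$\kappa(y)\coloneqq y+C-2C\,\trelu\bigl((y+C)/(2C)\bigr)$ vanishes on $[-C,C]$ and equals $y-C$
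for $y\ge C$. Hence
\[
K\,\relu(n)=\kappa(\tau(Kn))+(C-\pi(0))\,\trelu(n)\qquad(n\in\Z).
\]
Every subexpression of a rational $\relu\MPLang$ expression has values in $\frac1D\Z$ for a
fixed integer $D\ge1$. Since $\relu(x)=\frac1D\relu(Dx)$, all its ReLUs can be eliminated.
\end{proof}

\begin{remark}[GNN formulation]
Theorem~\ref{thm:main} says that some ReLU-GNN classifier is computed by no sum-aggregation GNN
that mixes identity, sine, Snake, rounding, step and truncated ReLU layers, whatever its depth,
width and real weights.
\end{remark}

\paragraph{Proof strategy.}
Put $q\coloneqq2P-1$, $z\coloneqq\dm q$ and $\varphi\coloneqq\max\{z,-1\}$. Then
\eqref{eq:Estar} reads
\begin{equation}\label{eq:phi}
\Estar=\dm\varphi+4 .
\end{equation}
Far out in a tail, the bounded part of an activation sees its argument only modulo a period. We
therefore describe a node by a \emph{state}, consisting of $q$, $z$ and finitely many points of
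the circle. On suitably typical graphs, every expression turns out to be either of constant sign
or a continuous function of the state. On the other hand, every nonempty open set of states
contains the root state of a typical tree with $\Estar>0$, and of one with $\Estar<0$.

The difficulty in building these trees is feedback. Edges are undirected, so a node influences
its children, and a small error comes back multiplied by their number. We build the tree from
the root downwards. Each node gets children that nearly cancel its parent's message, and the
precision for a level is chosen only after the size of the previous level is known.

\section{States and regimes}
For $k\ge0$, let $A_k\coloneqq\Z\times\T^k$, with coordinates $x=(x_0,\dots,x_k)$, and let
$S_k\coloneqq\{\pm1\}\times A_k$. A \emph{message map} is a function $m:S_k\to A_k$ such that
$m_0(q,x)=q$ and, for $i\ge1$, the coordinate $m_i(q,x)$ depends only on $q,x_0,\dots,x_{i-1}$.
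Given a graph and an \emph{external input} $s:V\to A_k$, the equations
\begin{equation}\label{eq:state}
x(v)=s(v)+\sum_{w\in N(v)}m\bigl(q(w),x(w)\bigr)\qquad(v\in V)
\end{equation}
have a unique solution $x[s]$, which is found one coordinate at a time. Put
$\st_s(v)\coloneqq(q(v),x[s](v))$. The \emph{state} of $v$ is $\st(v)\coloneqq\st_0(v)$.

A function $\beta$ on $S_k$ is also read as the function $v\mapsto\beta(\st(v))$ on nodes.
Since $x[0](v)_0=z(v)$, we may regard $q$, $z$ and $\varphi$ as locally constant functions on
$S_k$. For a finite multiset $\nu$ of points of $S_k$, we write
$\beta(\nu)\coloneqq\sum_{u\in\nu}\beta(u)$, and similarly $m(\nu)$.

\begin{definition}[Regimes]
A \emph{regime} consists of a message map $m:S_k\to A_k$ and the following data.
\begin{enumerate}
\item A closed subgroup $H$ of $A_k$ and a dense open subset $U$ of $\{\pm1\}\times H$, such
that $m|_U$ is continuous and $m(U)$ generates a dense subgroup of $H$.
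\item A finite set $B$ of \emph{state functions}, by which we mean functions $\beta:S_k\to\R$
with $\beta|_U$ continuous.
\end{enumerate}
We require that there is a \emph{ballast}: a finite multiset $\nu$ of points of $U$ with
\[
q(\nu)=\varphi(\nu)=0\qquad\text{and}\qquad\beta(\nu)>0\quad\text{for all }\beta\in B.
\]
\end{definition}

The \emph{trivial regime} has $k=0$, $H=\Z$, $U=S_0$, $B=\emptyset$ and the empty ballast. In
any regime $H$ has an element with $x_0=1$. So each value of $(q,z)$ is taken on a nonempty open
subset of $\{\pm1\}\times H$, and by density,
\begin{equation}\label{eq:all}
\text{$(q,z)$ takes every value in $\{\pm1\}\times\Z$ on $U$.}
\end{equation}

\begin{definition}[Typical nodes]
Fix a regime and $L\in\N$. A node $v$ is \emph{$L$-good} if $\st(v)\in U$ and
$(\dm\beta)(v)>L$ for all $\beta\in B$. It is \emph{$L$-typical} if all nodes within distance
$L$ of it are $L$-good. A property holds \emph{typically} if, for some $L$, it holds at all
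$L$-typical nodes of all graphs.
\end{definition}

An $(L+1)$-typical node and its neighbours are $L$-typical. Consequently, if a property holds
typically, then typically it holds at all neighbours.

\begin{lemma}[Refinement]\label{lem:refine}
Each of the following operations turns a regime into a regime.
\begin{enumerate}
\item[(a)] Replacing $U$ by a dense open subset.
\item[(b)] Appending $\dm\chi$ to the state as a new coordinate, where $\chi:S_k\to\T$ is any
function with $\chi|_U$ continuous.
\item[(c)] Adding to $B$ a suitable one of $\beta$ and $-\beta$. Here $\beta$ is any state
function such that $\beta-az$ is bounded for some $a\in\R$, and $\beta|_U$ is not a scalar
multiple of $q$.
\end{enumerate}
In each case old state functions remain state functions, and every node that is $L$-typical for
the new regime is $L$-typical for the old one.
\end{lemma}
\begin{proof}
(a) By continuity, the image of the new set under $m$ is dense in $m(U)$. Move each point of
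the ballast slightly, into the new set. This preserves $q$, $\varphi$ and the strict
inequalities.

(b) Let $p:S_{k+1}\to S_k$ forget the last coordinate, and put
$m'\coloneqq(m,\chi)\circ p$. This is a message map. Let $H'\subseteq H\times\T$ be the closed
subgroup generated by $(m,\chi)(U)$, and let $U'\coloneqq p^{-1}(U)\cap(\{\pm1\}\times H')$.
Since $\T$ is compact, the projection $H'\to H$ is a closed map. Its image contains $m(U)$, so
it is onto. It is thus a quotient homomorphism, and hence open. It follows that $U'$ is dense
and open, and that $p(U')=U$. In particular $m'(U')=(m,\chi)(U)$. Compose state functions with
$p$, and lift the ballast to $U'$.

(c) On $U$, the function $\beta$ is not in the span of $q$ and $\varphi$. Indeed, if
$\beta=cq+b\varphi$, then $b\max\{z,-1\}-az$ is bounded on $\Z$ by \eqref{eq:all}, which forces
$b=0$. So some finitely supported real weighting of $U$ gives sum zero to $q$ and $\varphi$, but
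not to $\beta$. As $q$ and $\varphi$ are integer-valued, the weights can be chosen to be
integers. Their positive and negative parts are multisets $\nu_1,\nu_2$ with
$(q,\varphi)(\nu_1)=(q,\varphi)(\nu_2)$ and $\beta(\nu_1)\ne\beta(\nu_2)$.

By \eqref{eq:all}, the pair $(q,\varphi)$ takes all values in $\{\pm1\}\times\{-1,0,1\}$ on $U$,
and these generate $\Z^2$ as a semigroup. After adding one multiset to both $\nu_i$, we may
therefore assume that $(q,\varphi)(\nu_i)=0$. Now add to both the same large multiple of the old
ballast. This gives two ballasts for $B$ with different sums of $\beta$, and one of these sums
is nonzero.

The last assertion is immediate from the constructions.
\end{proof}

A \emph{refinement} of a regime is the result of finitely many such operations. Whatever holds
typically in a regime also holds typically in its refinements.

\section{The tree family}
Fix a regime. We shall construct typical trees with a prescribed sign of $\Estar$ and an
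approximately prescribed root state. We use the following form of Dirichlet's approximation
theorem.

\begin{fact}\label{fact:rec}
For every $a\in\T^k$ there are integers $n_j\to\infty$ with $n_ja\to0$.
\end{fact}

\begin{lemma}[Prescribed sums]\label{lem:sums}
Let $W\subseteq H$ be nonempty and open, let $C\in\R$, and let $\eps\in\{\pm1\}$. There is a
finite multiset $\nu$ of points of $U$ such that $m(\nu)\in W$, $\eps\varphi(\nu)>C$, and
$\beta(\nu)>C$ for all $\beta\in B$.
\end{lemma}
\begin{proof}
Given $u\in U$, choose $u'\in U$ with $q(u')=-q(u)$. Then $m(u)+m(u')\in\{0\}\times\T^k$. By
Fact~\ref{fact:rec}, the element $-m(u)$ is a limit of elements $(n-1)m(u)+n\,m(u')$ with
$n\ge1$. So the closure of the semigroup generated by $m(U)$ contains the group generated by
$m(U)$, and equals $H$. Choose a multiset $\nu_1$ with $m(\nu_1)\in W$.

By \eqref{eq:all}, $U$ has points with $(q,z)=(1,\eps)$ and $(q,z)=(-1,\eps)$. Let $\nu_2$
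consist of these two points and a large multiple of the ballast. Then $q(\nu_2)=0$,
$\eps\varphi(\nu_2)=2$, and $\beta(\nu_2)>0$ for all $\beta\in B$. By Fact~\ref{fact:rec}, we
have $m(\nu_1)+n\,m(\nu_2)\in W$ for arbitrarily large $n$. Take $\nu=\nu_1+n\nu_2$ for a
sufficiently large such $n$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Fix a graph and an input $s^*\in H^V$ such that $\st_{s^*}(v)\in U$ for all $v$. For all
$s\in H^V$ close enough to $s^*$, all $\st_s(v)$ lie in $U$. Moreover, $\st_s\to\st_{s^*}$ as
$s\to s^*$ in $H^V$.
\end{lemma}
\begin{proof}
Let $\Phi_s(x)$ be the right-hand side of \eqref{eq:state}. Its $i$-th coordinates depend only
on the coordinates of $x$ with index below $i$. Hence $\Phi_s^{k+1}$ is the constant map with
value $x[s]$. Apply it to $x^*\coloneqq x[s^*]$. The map $m$ is continuous on $U$ and takes
values in $H$ there, and $U$ is open in $\{\pm1\}\times H$. By induction on $j\le k+1$, the point
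$\Phi_s^j(x^*)$ therefore lies in $H^V$ for $s$ near $s^*$, and tends to $x^*$ as $s\to s^*$.
\end{proof}

\begin{proposition}\label{prop:trees}
Let $\Omega\subseteq U$ be nonempty and open, let $L\in\N$, and let $\eps\in\{\pm1\}$. There is
a tree whose root $r$ is $L$-typical and satisfies $\st(r)\in\Omega$ and $\eps\Estar(r)>L$.
\end{proposition}
\begin{proof}
A \emph{scaffold of depth $d$} is a finite rooted tree of depth at most $d$, with a feature, in
which each node $v$ at depth $d$ carries a finite multiset $\nu_v$ of points of $U$. These points
stand for children that have not been built yet. For the other nodes put $\nu_v=\emptyset$. Use
the external input $s(v)\coloneqq m(\nu_v)$, and let $\hat\nu_v$ be $\nu_v$ together with the
points $\st_s(w)$ for $w\in N(v)$. We call the scaffold \emph{sound} if
\begin{enumerate}
\item[(S1)] $\st_s(v)\in U$ and $\beta(\hat\nu_v)>L$, for every node $v$ and every $\beta\in B$;
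\item[(S2)] $\st_s(r)\in\Omega$ and $\eps\varphi(\hat\nu_r)>L+4$.
\end{enumerate}
We show that sound scaffolds of every depth exist.

\smallskip\noindent
\emph{Depth $0$.} Choose $q(r)$ so that $W\coloneqq\{x:(q(r),x)\in\Omega\}$ is nonempty, and
obtain $\nu_r$ from Lemma~\ref{lem:sums} with $C=L+4$.

\smallskip\noindent
\emph{From depth $d$ to depth $d+1$.} Take a sound scaffold, and write $u(v)$ for the point
$\st_s(v)$ at each of its nodes. For every $v$ at depth $d$ and every occurrence of a point
$(q,x)$ in $\nu_v$, attach to $v$ a new child $w$, and set
\[
q(w)\coloneqq q,\qquad u(w)\coloneqq(q,x),\qquad s^*(w)\coloneqq x-m(u(v))\in H.
\]
At all old nodes, discard the multisets and set $s^*\coloneqq0$. The points $u(\cdot)$ solve
\eqref{eq:state} on the enlarged tree with input $s^*$, so $\st_{s^*}=u$. At an old node $v$,
the points at its neighbours form exactly the former multiset $\hat\nu_v$.

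The requirements (S1) and (S2) at old nodes are finitely many open conditions on points of $U$.
By Lemma~\ref{lem:stable}, there are open neighbourhoods $W_w\subseteq H$ of the elements
$s^*(w)$ with the following property. If $s$ vanishes at old nodes and $s(w)\in W_w$ at each new
node $w$, then all $\st_s(\cdot)$ lie in $U$, the conditions (S1) and (S2) hold at old nodes,
and $|\beta(\st_s(v))-\beta(u(v))|<1$ for all $v$ and all $\beta\in B$.

For each new node $w$ with parent $v$, use Lemma~\ref{lem:sums} to choose $\nu_w$ with
\[
m(\nu_w)\in W_w\qquad\text{and}\qquad\beta(\nu_w)>L+1+|\beta(u(v))|\quad(\beta\in B).
\]
Then (S1) holds at the new nodes as well, and the new scaffold is sound.

\smallskip\noindent
\emph{Removing the input.} Take a sound scaffold of depth $d=L+k+2$. Its input $s$ vanishes at
all depths less than $d$. By induction on $i$, we have $x[s](v)_i=x[0](v)_i$ whenever $v$ has
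depth less than $d-i$. Thus $\st_s=\st$ at all depths up to $L+1$. In the underlying tree the
root is therefore $L$-typical by (S1). The other two claims follow from (S2) and \eqref{eq:phi}.
\end{proof}

\section{Walk forms}
\begin{definition}[Walk forms]
An expression $h$ has a \emph{walk form} in a regime if there are bounded state functions
$\beta_0,\dots,\beta_d$ such that, typically,
\begin{equation}\label{eq:walk}
h=\beta_0+\dm\beta_1+\dots+\dm^d\beta_d.
\end{equation}
\end{definition}

This is modelled on the normal form for activation-free expressions in \cite{Logical}, with
state functions in place of features. An expression of this form can be made to behave in one of
only two ways.

\begin{lemma}[Dichotomy]\label{lem:dich}
If $h$ has a walk form in a regime, then in some refinement one of the following holds.
\begin{enumerate}
\item[(i)] There is a state function $F$ such that typically $h=F$.
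\item[(ii)] There is a sign $\eps$ such that, for every $C$, typically $\eps h>C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $d$, under a weaker assumption on the last term of \eqref{eq:walk}: we only
require that $\beta_d-az$ is bounded for some $a\in\R$. If $d=0$, then (i) holds. Let $d\ge1$.

Suppose that $\beta_d=cq$ on $U$. Then typically $\dm\beta_d=cz$. We may thus drop the last term
and replace $\beta_{d-1}$ by $\beta_{d-1}+cz$, and the induction hypothesis applies.

Otherwise, use Lemma~\ref{lem:refine}(c) to add $\eps\beta_d$ to $B$ for some sign $\eps$. Put
$h_d\coloneqq\beta_d$ and $h_j\coloneqq\beta_j+\dm h_{j+1}$ for $j<d$, so that typically
$h=h_0$. At an $L$-good node we have $\eps\dm\beta_d>L$; in particular, the node has a
neighbour. Since $\beta_{d-1}$ is bounded, $h_{d-1}$ satisfies (ii). Suppose that $h_{j+1}$
satisfies (ii), and let $C>0$. Typically $\eps h_{j+1}>C$ at all neighbours, of which there is
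at least one, so typically $\eps\dm h_{j+1}>C$. As $\beta_j$ is bounded, $h_j$ satisfies (ii)
too. Hence so does $h$.
\end{proof}

In Section~\ref{sec:forms} we prove that every expression with balanced activations has a walk
form in some regime. We first deduce the main theorem from this.

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose that $f_\B$ and $(\Estar)_\B$ agree at the root of every tree where $|\Estar|>C$. Apply
Lemma~\ref{lem:forms} to $f$ and the trivial regime, and then apply Lemma~\ref{lem:dich}.

In case (ii), choose $L\ge\max\{C,0\}$ such that $\eps f>0$ at all $L$-typical nodes.
Proposition~\ref{prop:trees} gives an $L$-typical root with $\eps\Estar<-L$. There $f$ and
$\Estar$ have opposite signs, a contradiction.

In case (i), choose $L\ge\max\{C,0\}$ such that $f=F$ at all $L$-typical nodes.
Proposition~\ref{prop:trees} gives an $L$-typical root with $\Estar>L$, and $f$ must be positive
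there. The open set
\[
\Omega\coloneqq\{u\in U:F(u)>0\}
\]
is therefore nonempty. A second application of Proposition~\ref{prop:trees} gives an $L$-typical
root $r$ with $\st(r)\in\Omega$ and $\Estar(r)<-L$. But $f(r)=F(\st(r))>0$, again a
contradiction.
\end{proof}

\section{Balanced activations preserve walk forms}\label{sec:forms}
The jumps of the activations are handled by the following observation.

\begin{fact}\label{fact:generic}
Let $F$ be a continuous map from a topological space $U$ to $\R$ or $\T$. Let $\rho$ be a real
function on the target whose set $D$ of discontinuities is closed and discrete. Then
$\rho\circ F$ is continuous on a dense open subset of $U$.
\end{fact}
\begin{proof}
The boundary of the closed set $F^{-1}(D)$ is closed and nowhere dense. Outside $F^{-1}(D)$ the
composition is continuous. On the interior of $F^{-1}(D)$, the map $F$ is locally constant.
\end{proof}

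\begin{lemma}\label{lem:forms}
Let $\Sigma$ consist of balanced functions, and let $h$ be a $\Sigma\MPLang$ expression. Every
regime has a refinement in which $h$ has a walk form.
\end{lemma}
\begin{proof}
We use structural induction on $h$. By Lemma~\ref{lem:refine}, a walk form remains one under
further refinement.

\smallskip\noindent
\emph{Base cases.} Both $1$ and $P=(q+1)/2$ are bounded state functions.

\smallskip\noindent
\emph{Linear cases.} Refine for the subexpressions one after the other, and combine their walk
forms term by term.

\smallskip\noindent
\emph{Aggregation.} If $h_1=\sum_j\dm^j\beta_j$ typically, then typically this holds at all
neighbours. Hence typically $\dm h_1=\sum_j\dm^{j+1}\beta_j$.

\smallskip\noindent
\emph{Activation.} Let $h=\sigma(h_1)$, and write $\sigma(x)=cx+\rho(x)$ with $\rho$ bounded and
piecewise continuous. Refine so that $h_1$ has a walk form $\sum_{j=0}^d\dm^j\beta_j$. It
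suffices to find a refinement in which $\rho(h_1)$ typically equals a bounded state function.
Apply Lemma~\ref{lem:dich} to $h_1$.

In case (i), typically $\rho(h_1)=\rho\circ F$. By Fact~\ref{fact:generic} and
Lemma~\ref{lem:refine}(a), we can shrink $U$ so that the bounded function $\rho\circ F$ is a
state function.

In case (ii), $h_1$ typically lies in one fixed tail of $\sigma$. Let $p$ be a period of that
tail. There is a bounded function $\pi:\T\to\R$ with finitely many discontinuities such that
typically $\rho(h_1)=\pi(h_1/p\bmod1)$. Put $\theta_0\coloneqq0$. Using
Lemma~\ref{lem:refine}(b) $d$ times, append to the state the coordinates
\[
\theta_i\coloneqq\dm\bigl(\beta_{d+1-i}/p+\theta_{i-1}\bigr)\in\T\qquad(i=1,\dots,d).
\]
Each step is permitted, because the function in parentheses, read modulo $1$, is continuous on
the current set $U$. Expanding the definitions shows that typically
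\[
h_1/p\equiv\beta_0/p+\theta_d\pmod 1.
\]
The right-hand side is a function of the new state that is continuous on the new set $U$. By
Fact~\ref{fact:generic} and Lemma~\ref{lem:refine}(a), after shrinking $U$ once more,
$\pi(\beta_0/p+\theta_d)$ is a bounded state function. It typically equals $\rho(h_1)$.
\end{proof}

\section{Limits of the theorem}\label{sec:limits}
We finish with three examples. They encode integers by irrational rotations and decode them with
a purpose-built activation, in the spirit of constructions for feedforward networks
\cite{MP,Yarotsky}. For $n\in\Z$ put $a_n\coloneqq\fr(\sqrt2\,n)$. These numbers are distinct, and
$\Ecirc=a_{\Estar}$.

The theorem of \cite{Power} makes no continuity assumption. Ours needs one, even for monotone
activations. It also needs the tails to be exactly periodic.

\begin{proposition}
The query $(\Estar)_\B$ becomes definable if either of the following is added to
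$\{\fl,\trelu\}$:
\begin{enumerate}
\item two suitable nondecreasing, eventually constant functions;
\item one suitable $C^\infty$ function $\delta$ with $0\le\delta\le\omega$, where $\omega$ is any
prescribed positive continuous function.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Put
\[
\rho_1(x)\coloneqq\sum_{n\ge1,\ a_n\le x}2^{-n},\qquad
\rho_2(x)\coloneqq\sum_{n\ge1,\ a_n<x}2^{-n}.
\]
Then $\rho_1(\Ecirc)-\rho_2(\Ecirc)$ is positive exactly when $\Estar\ge1$.

(2) By \eqref{eq:phi}, the integer $Y\coloneqq\dm\dm1+4$ satisfies $|\Estar|\le Y$. The points
$y+a_n$ with $y\in\N$ and $|n|\le y$ are distinct, and a bounded interval contains only finitely
many of them. Surround them by a locally finite family of disjoint intervals. Let $\delta$ have a
small smooth bump at each point with $n>0$, supported in its interval, and vanish elsewhere. Then
$\delta(Y+\Ecirc)>0$ exactly when $\Estar>0$.
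\end{proof}

Finally, extend the language by the \emph{global readout} $\gsum(e)$, whose value at every node is
$\sum_{w\in V}e(w)$. The theorem of \cite{Power} survives this extension. In the notation of that
paper, the readout of a local class-vector $q$ has every entry equal to
$2N(q_O+w_1(q)+w_2(q))\in A_0$, so it is again local. Our theorem does not survive it, even for
continuous activations.

\begin{proposition}
There are continuous periodic functions $\pi$ and $\tau$ such that
$\{\trelu,\pi,\tau\}\MPLang$ with global readout defines every Boolean $\relu\MPLang$ query.
\end{proposition}
\begin{proof}
Let $\tau(x)$ be the distance from $x$ to $\Z$. We choose continuous functions
$\psi_j:\T\to[0,2^{-j}]$ for $j=0,1,\dots$ in turn. For $1\le n<2^j$, put $\psi_j(a_n)\coloneqq0$.
For $2^j\le n<2^{j+1}$, choose $\psi_j(a_n)\in[0,1/n)$ such that
\[
n\,(\psi_0+\dots+\psi_j)(a_n)\equiv2^{-n}\pmod 1.
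\]
Interpolate linearly between these finitely many points. The series $\pi\coloneqq\sum_j\psi_j$
converges uniformly, so it gives a continuous function of period $1$, and
$\tau(n\,\pi(\sqrt2\,n))=2^{-n}$ for all $n\ge1$. Hence, for a constant $c$, the expression
\[
\eta\coloneqq c\,\tau\bigl(\gsum(\pi(\sqrt2\,\gsum(1)))\bigr)
\]
has the value $c\,2^{-n}$ at every node of an $n$-node graph.

Let $e$ be a $\relu\MPLang$ expression. The values of its subexpressions are bounded by a
polynomial in $n$. So we can choose $c\in(0,1]$ with $|\eta h|\le1$ for all subexpressions $h$,
on all graphs. We express the product $\eta h$ by induction on $h$. We have $\eta\cdot1=\eta$ and
$\eta P=\trelu(P-1+\eta)$. Multiplication by $\eta$ commutes with linear combinations and with
$\dm$, and $\eta\,\relu(h)=\trelu(\eta h)$. Finally, $\eta e$ has the same sign as $e$.
\end{proof}

\end{document}
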